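# A Modulus-Based Shamanskii-Like Levenberg–Marquardt Method for Uniform P Complementarity Problems with O(log n) Amortized Function Values per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Jacobian-free, smoothed variant of the modulus-based Shamanskii-like Levenberg–Marquardt method is given for nonlinear complementarity problems in $n$ variables. For every continuously differentiable uniform P-mapping, and given bounds on three problem constants, it converges to the solution from any starting point. It uses $O(\log n)$ function values per iteration on average. Up to logarithmic factors, a prescribed accuracy costs $h+\sqrt n\,\kappa$ function values, where $h$ is the Kantorovich parameter of the starting point and $\kappa\ge n$ measures nonmonotonicity. Newton continuation with difference Jacobians has the bound $n(1+h)$, so a factor $n$ is saved, up to logarithms, when $h\ge\sqrt n\,\kappa$. The proof shows that the singular values of the Jacobian grow at least linearly with their index, so that most of an old Jacobian can be reused for a long time.

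**Index Terms**—Derivative-free method, evaluation complexity, Levenberg–Marquardt method, nonlinear complementarity problem, uniform P-mapping.

## I. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $z$ with

$$z\ge0,\quad F(z)\ge0,\quad z^TF(z)=0.\tag{1}$$

For affine $F$ it is a linear complementarity problem (LCP). Contact, equilibrium and free boundary models lead to such problems [1], [2].

The substitution $z=|x|+x$ turns (1) into the modulus equation

$$H(x):=F(|x|+x)+x-|x|=0.\tag{2}$$

Bai [3] based splitting methods on this equation. Levenberg–Marquardt (LM) methods for it appear in [4], [5]. Following the Shamanskii-like methods of Fan [6] and of Chen and Ma [7], Ding, Fang, Wang and Sheng [8] reuse one generalized Jacobian $V_k\in\partial H(x_k)$ for $r$ steps

$$x_{k,i+1}=x_{k,i}-(V_k^TV_k+t_kI)^{-1}V_k^TH(x_{k,i}).\tag{3}$$

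Their aim is to save Jacobian evaluations. Their main theorem, set in the class of uniform P-mappings, states that $V_k^TH(x_k)\to0$. It gives no rate and does not quantify the saving. We do not rely on its proof, because [8, Lemma 5] requires generalized Jacobians at nearby points to be close. This fails for $F(z)=2z$, where $H(x)=3x+|x|$.

More is known for other methods. For uniform P-mappings, Kanzow [9] gave a globally and superlinearly convergent continuation method. Ueda and Yamashita [10] proved an $O(\log(1/\varepsilon))$ iteration bound for an LM method. Both use a complete Jacobian in every iteration.

If $\alpha$ is the P-modulus, $L$ a Lipschitz constant of $F'$, and $\hat x$ the starting point, the nonlinearity is measured by the Kantorovich parameter

$$h=L\|H(\hat x)\|/\alpha^2.$$

The damped Newton method needs $O(1+h)$ Jacobians to enter its fast phase; see [11] for equations and [12] for damping with LCP subproblems. With finite differences this costs $O(n(1+h))$ function values. That is the best bound polynomial in $n$ that we know in these parameters, and Section V recalls its derivation.

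Broyden-like methods for the NCP converge globally [13], but without such a bound. The nonasymptotic quasi-Newton theory of [14] requires monotonicity, and the lazy difference scheme of [15] concerns minimization.

This paper strengthens the conclusion of [8], for a modified algorithm, to convergence to the solution with an explicit bound and without any Jacobian evaluation. Relative accuracy $\varepsilon$ costs

$$O\Big(\big(h+\sqrt n\,\kappa\log(2\Lambda/\varepsilon)\big)\log^3(2n)\Big)\tag{4}$$

values of $F$. Here $\kappa\ge n$ and $\Lambda$ satisfy $d^TF'd\ge-\kappa\alpha\|d\|^2$ and $\|F'\|\le\Lambda\alpha$ on an explicit bounded set. The algorithm takes $\alpha$, $\kappa$ and $L$ as input. We use a relaxed constant $L$ that is finite for every $C^1$ mapping. In (4), the dimension multiplies $h$ only through logarithms.

Two ingredients give this bound. First, the $j$th smallest singular value of a suitably scaled Jacobian is at least $j\alpha/3$. Second, it is therefore enough to refresh the $2^i$ most sensitive directions once every $2^i$ iterations. We call the result the graded Shamanskii-like LM (GSLM) method.

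The other tools are borrowed. The smoothing and the path-following framework are standard [9], [16], and Lemma 2 adapts estimates from interior-point theory [17]. Dyadic update schedules are used in that theory to maintain diagonal weights [18]. Counting the active constraints at a vertex is a familiar device from discrepancy theory.

For affine $F$ the relevant cost is the number of linear systems. Ma, Végh and Vladu [19] recently reduced its dependence on the handicap to a square root. We claim no improvement in that setting.

Section II proves the matrix estimates, and Section III states the method. Section IV proves convergence and (4). Section V compares evaluation counts, and Section VI concludes.

## II. PRELIMINARIES

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf 1$ is the vector of ones. Absolute values, powers and quotients of vectors are componentwise. Singular values are listed in **increasing** order, $s_1\le\dots\le s_n$. One function value means one vector $F(z)$. Arithmetic is exact.

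For $\sigma>0$ put $|x|_\sigma=\sqrt{x^2+\sigma^2\mathbf 1}$. The map $x\mapsto z=|x|_\sigma+x$ is a bijection onto the positive orthant, and the smoothed modulus function is

$$H_\sigma(x):=F(|x|_\sigma+x)+x-|x|_\sigma=F(z)-\sigma^2/z.$$

We take the LM steps in the coordinate $z$.

*Definition 1:* [2] The mapping $F$ is a uniform P-mapping on $\mathbb R^n_+$ with modulus $\alpha>0$ if

$$\max_i\,(z_i-z_i')(F_i(z)-F_i(z'))\ge\alpha\|z-z'\|^2\quad\text{for all }z,z'\ge0.$$

Taking limits gives $\max_i d_i(F'(z)d)_i\ge\alpha\|d\|^2$ for all $z\ge0$ and all $d$. We will normalize $\alpha$ to $1$. In this section, accordingly, $J$ is a matrix such that

$$\max_i d_i(Jd)_i\ge\|d\|^2,\qquad d^TJd\ge-\kappa\|d\|^2\quad\text{for all }d,\tag{5}$$

where $\kappa\ge n$. For a nonnegative diagonal matrix $D$, define

$$S=(I+D/n)^{-1/2},\qquad A=S(J+D),\qquad N(d)=\max\{\|d\|,\ \|D^{1/2}d\|/\sqrt\kappa\}.\tag{6}$$

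Then $N$ is a norm, $\|S\|\le1$, and $\|SD^{1/2}\|\le\sqrt n$.

*Lemma 1:* For $j=1,\dots,n$, we have $s_j(A)\ge j/3$.

*Proof.* Let $u=Ad$. Since $(Jd)_i=\sqrt{1+D_{ii}/n}\,u_i-D_{ii}d_i$,

$$d_i(Jd)_i\le|d_i||u_i|+\sqrt{D_{ii}/n}\,|d_i||u_i|-D_{ii}d_i^2\le|d_i||u_i|+\frac{u_i^2}{4n}.$$

By (5),

$$\|d\|^2\le\|d\|_\infty\|u\|_\infty+\frac{\|u\|_\infty^2}{4n}.\tag{7}$$

In particular $A$ is nonsingular, so $s:=s_j(A)>0$. Choose a $j$-dimensional subspace $X$ on which $\|Ad\|\le s\|d\|$. Let $d$ be a vertex of the polytope

$$\{d\in X:\ \|d\|_\infty\le1,\ \|Ad\|_\infty\le s\}.$$

At least $j$ of the $2n$ constraints $|d_i|\le1$, $|u_i|\le s$ are active at $d$. Hence

$$j\le\|d\|^2+\|u\|^2/s^2\le2\|d\|^2\le2s+\frac{s^2}{2n}.$$

If $s<j/3$, the right side is less than $2j/3+j/18<j$, a contradiction. ∎

The order of growth is sharp up to a logarithm. A positive diagonal matrix satisfies (5) whenever $\sum_i1/J_{ii}\le1$, for example when $J_{ii}=i(1+\ln n)$.

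*Lemma 2:* The following estimates hold for every $d$.

1) $\|SDd\|\le\sqrt n\,\|D^{1/2}d\|\le\|Ad\|+2\sqrt{n\kappa}\,\|d\|$.
2) $N(d)\le3\|Ad\|$.
3) If $(J+D)d=D^{1/2}\mathbf 1$, then $N(d)\le5/4$.

*Proof.* Put $u=Ad$ and $y=\|D^{1/2}d\|$. Since $\|S^{-1}d\|^2=\|d\|^2+y^2/n$,

$$y^2=d^TS^{-1}u-d^TJd\le\frac n2\|d\|^2+\frac{y^2}2+\frac{\|u\|^2}{2n}+\kappa\|d\|^2.$$

Thus $y^2\le\|u\|^2/n+3\kappa\|d\|^2$, which gives 1).

By (7), $\|d\|\le\frac54\|u\|$. Consequently $y^2/\kappa\le(1+75/16)\|u\|^2$, which gives 2).

In 3), we have $d_i(Jd)_i=\sqrt{D_{ii}}\,d_i-D_{ii}d_i^2\le1/4$, so $\|d\|\le1/2$. Moreover,

$$y^2=d^TD^{1/2}\mathbf 1-d^TJd\le\sqrt\kappa\,y+\kappa/4,$$

so $y\le\frac54\sqrt\kappa$. ∎

## III. GSLM METHOD

Fix a starting point $\hat x$ with $H(\hat x)\ne0$, and put

$$\hat z=|\hat x|+\hat x,\qquad m=\lceil\log_2n\rceil,\qquad r=\lceil\log_4(25n)\rceil,\qquad\delta=\frac{10^{-5}}{(m+1)^2}.$$

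*Assumption 1:*

1) $F$ is continuously differentiable and is a uniform P-mapping on $\mathbb R^n_+$ with modulus $\alpha$.
2) With $\rho=\|H(\hat x)\|/\alpha$ and $\Omega=\{z\ge0:\|z-\hat z\|\le50\rho\}$, the numbers $\kappa\ge n$ and $L\ge0$ satisfy

$$d^TF'(z)d\ge-\kappa\alpha\|d\|^2,\qquad\|F'(z)-F'(z')\|\le\delta\alpha+L\|z-z'\|\tag{8}$$

for all $z,z'\in\Omega$ and all $d$.

Part 2) does not restrict $F$. Such numbers always exist, because $F'$ is bounded and uniformly continuous on $\Omega$. Any Lipschitz constant of $F'$ on $\Omega$ can serve as $L$. We write

$$h=L\rho/\alpha,\qquad\Lambda=\max_{z\in\Omega}\|F'(z)\|/\alpha.$$

Before the method starts, replace $F$ by $F/\alpha$ and $\hat x$ by $\frac12\big(\hat z-(|\hat x|-\hat x)/\alpha\big)$. This divides $H(\hat x)$ and $L$ by $\alpha$. It preserves $\hat z,\rho,\kappa,h,\Lambda$ and the solutions of (1). **In the algorithm and the proofs we therefore take $\alpha=1$.**

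The method follows the zeros of

$$\Psi_k(z)=F(z)-\sigma_k^2/z-b_k,$$

which correspond to the solutions of $H_{\sigma_k}(x)=b_k$. It first raises $\sigma_k$ with $b_k$ fixed, and then drives both to zero.

At the iterate $z_k>0$, let $J_k=F'(z_k)$ and $D_k=\operatorname{diag}(\sigma_k^2/z_k^2)$. Define $S_k$, $A_k$ and $N_k$ by (6). The matrices $J_k$ and $A_k$ occur only in the analysis. Put

$$\Delta_k=\frac{\delta}{L+\sqrt n\,\kappa/\sigma_k},\qquad c_k(d)=\max\Big\{1,\frac{N_k(d)}{10\Delta_k}\Big\}.$$

With $c=c_k(d)$, define

$$E_k(d)=c\,[F(z_k+d/c)-F(z_k)],$$

$$R_k(d)=\Psi_{k+1}(z_k)+c\,[\Psi_{k+1}(z_k+d/c)-\Psi_{k+1}(z_k)].$$

Once $F(z_k)$ is known, each costs one function value. For short $d$ we have $R_k(d)=\Psi_{k+1}(z_k+d)$. For long $d$ the residual is extrapolated from a nearby point.

**Algorithm GSLM**

**Input** The point $\hat x$, the constants $\kappa$ and $L$, and LM parameters $t_k\in(0,1/300]$.

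**Step 1** Let $\sigma_0$ be the first of the numbers $2^{-j}\rho/\sqrt n$, $j=0,1,\dots$, with $\|H_{\sigma_0}(\hat x)\|\le2\rho$. Set $z_0=|\hat x|_{\sigma_0}+\hat x$, $b_0=H_{\sigma_0}(\hat x)$ and $k=0$.

**Step 2** If $\sigma_0,\dots,\sigma_k<2\rho$ (the rising phase), set

$$\sigma_{k+1}=\min\{\sigma_k+\Delta_k,2\rho\},\qquad b_{k+1}=b_0.$$

Otherwise (the falling phase), set

$$\sigma_{k+1}=\sigma_k-\Delta_k,\qquad b_{k+1}=\frac{\sigma_{k+1}}{2\rho}\,b_0.$$

**Step 3** For $i=m,m-1,\dots,0$, define a matrix $M_k^{(i)}$ as follows.

- If $2^i$ does not divide $k$, keep $M_k^{(i)}=M_{k-1}^{(i)}$.
- If $i=m$ and $2^m$ divides $k$, take the matrix with columns $E_k(e_1),\dots,E_k(e_n)$, where the $e_j$ are the coordinate vectors.
- If $i<m$ and $2^i$ divides $k$, let $M=M_k^{(i+1)}$. Choose orthonormal right singular vectors $v_1,\dots,v_{2^i}$ for the $2^i$ smallest singular values of $S_k(M+D_k)$, and set

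$$M_k^{(i)}=M+\sum_{j=1}^{2^i}\big(E_k(v_j)-Mv_j\big)v_j^T.\tag{9}$$

**Step 4** Set $B_k=S_k(M_k^{(0)}+D_k)$ and $d_{k,0}=0$. For $i=0,\dots,r-1$, compute, as in (3),

$$d_{k,i+1}=d_{k,i}-(B_k^TB_k+t_kI)^{-1}B_k^TS_kR_k(d_{k,i}).\tag{10}$$

**Step 5** Set $z_{k+1}=z_k+d_{k,r}/c_k(d_{k,r})$, increase $k$ by one, and return to Step 2.

## IV. GLOBAL CONVERGENCE OF THE GSLM METHOD

Assumption 1 holds throughout this section. We show that the data change slowly, that Step 3 keeps an accurate model of the Jacobian, and that Step 4 keeps the iterates near the path. Put

$$\theta=\frac{\delta}{\sqrt{n\kappa}}\le\frac\delta n,\qquad\eta=60\delta\le\frac1{1000(m+1)^2}.$$

The definition of $\Delta_k$ gives

$$L\Delta_k\le\delta,\qquad\Delta_k\le\theta\sigma_k/\sqrt\kappa.\tag{11}$$

Since $\|d/z_k\|=\|D_k^{1/2}d\|/\sigma_k$, it follows that

$$N_k(d)\le10\Delta_k\quad\Longrightarrow\quad\|d/z_k\|\le10\theta.\tag{12}$$

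*Lemma 3:* The algorithm is well defined, the iterates are positive, and all evaluation points lie in $\Omega$, within $42\rho$ of $\hat z$. For all $k$ and $d$,

$$\|E_k(d)-J_kd\|\le11\delta\|d\|,\qquad\|J_{k+1}-J_k\|\le11\delta,\tag{13}$$

$$\|S_kS_{k+1}^{-1}\|\le1+12\theta,\qquad\|S_{k+1}S_k^{-1}\|\le1+12\theta,\tag{14}$$

$$\|A_kd\|\le(1+\eta/n)\|A_{k+1}d\|+\eta\|d\|.\tag{15}$$

*Proof.* Step 1 ends by continuity, and its evaluation points are within $\rho$ of $\hat z$. Every point used in iteration $k$, including $z_{k+1}$, has the form $z_k+d$ with $N_k(d)\le10\Delta_k$. It is positive by (12), and $\sigma_{k+1}>0$ by (11).

Apart from the last rising step, the numbers $\Delta_k$ sum to at most $2\rho$ in each phase. Hence $10\sum_k\Delta_k\le10(4+2\theta)\rho\le41\rho$, which proves the claim about the evaluation points.

The set $\Omega$ is convex, and

$$E_k(d)-J_kd=\int_0^1\big(F'(z_k+sd/c_k(d))-J_k\big)d\;\mathrm ds.$$

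Both parts of (13) now follow from (8) and (11).

The diagonal of $D_{k+1}D_k^{-1}$ is $(\sigma_{k+1}/\sigma_k)^2(z_k/z_{k+1})^2$. By (11) and (12), its entries and their reciprocals are within $23\theta$ of $1$. This gives (14). Together with Lemma 2, part 1), it also gives

$$\begin{aligned}\|A_kd\|&\le(1+12\theta)\big(\|A_{k+1}d\|+11\delta\|d\|+23\theta\|S_{k+1}D_{k+1}d\|\big)\\&\le(1+12\theta)\big((1+23\theta)\|A_{k+1}d\|+57\delta\|d\|\big).\end{aligned}$$

This implies (15). ∎

*Lemma 4:* For all $k$ and $d$,

$$\|(A_k-B_k)d\|\le\tfrac1{10}\|A_kd\|.\tag{16}$$

In the first $K$ iterations, Step 3 uses at most $(m+1)K+4n$ function values.

*Proof.* Level $i$ is refreshed $\lceil K/2^i\rceil$ times, at a cost of at most $2^i$ values each time. Summing over $i$ gives the count, because $2^{m+1}\le4n$.

Put $\gamma_i=50(m-i)\eta\le1/80$. We prove by downward induction on $i$ that

$$\|(J_k-M_k^{(i)})d\|\le\gamma_i\|A_kd\|+3\eta\,2^i\|d\|\quad\text{for all }k,d.\tag{17}$$

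For $i=m$, (13) bounds the error at a refresh by $\sqrt n\,\eta$. It also bounds the drift before the next refresh by $2^m\eta$. So (17) holds.

Let $i<m$, $T=2^i<n$ and $\gamma=\gamma_{i+1}$. Let $l$ be the largest multiple of $T$ with $l\le k$. Write $J=J_l$, $A=A_l$, $M=M_l^{(i+1)}$ and $B=S_l(M+D_l)$. The induction hypothesis gives

$$\|(A-B)d\|\le\|(J-M)d\|\le\gamma\|Ad\|+6\eta T\|d\|.\tag{18}$$

By Lemma 1, $\|Ad\|\ge T\|d\|/3$ on a subspace of dimension $n-T$. On that subspace (18) gives $\|Bd\|\ge T\|d\|/4$. Hence $s_{T+1}(B)\ge T/4$ by the Courant–Fischer theorem.

Let $v_1,\dots,v_T$ be the singular vectors chosen at time $l$, and let $d'$ be the component of $d$ orthogonal to them. Then

$$\|d'\|\le4\|Bd'\|/T,\qquad\|Bd'\|\le\|Bd\|.$$

Apply (18) to $d'$ and use $\|Ad'\|\le\|Bd'\|+\|(J-M)d'\|$. This yields

$$(1-\gamma)\|(J-M)d'\|\le(\gamma+24\eta)\|Bd\|.$$

By (18) again, $\|Bd\|\le(1+\gamma)\|Ad\|+6\eta T\|d\|$. Therefore

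$$\|(J-M)d'\|\le\gamma'\big(\|Ad\|+6\eta T\|d\|\big),\qquad\gamma'=(\gamma+24\eta)\frac{1+\gamma}{1-\gamma}.\tag{19}$$

With $q=\gamma+24\eta\le50m\eta$, we have $3q^2\le8\eta$, and so

$$e^\eta\gamma'\le q(1+3q)\le\gamma+50\eta=\gamma_i.$$

It remains to pass from time $l$ to time $k$. By (9),

$$(J_k-M_k^{(i)})d=(J_k-J)d+(J-M)d'+\sum_{j=1}^T\big(Jv_j-E_l(v_j)\big)v_j^Td.$$

The first and last terms each have norm at most $\eta T\|d\|$, by (13). Since $k-l<T<n$, iterating (15) gives $\|Ad\|\le e^\eta(\|A_kd\|+\eta T\|d\|)$. With (19), we obtain

$$\|(J_k-M_k^{(i)})d\|\le\gamma_i\|A_kd\|+(2+7\gamma_i)\eta T\|d\|,$$

which proves (17).

Finally, take $i=0$ and use $\|d\|\le3\|A_kd\|$. Since $\|S_k\|\le1$ and $\gamma_0+9\eta\le1/10$, (16) follows. ∎

*Lemma 5:* For all $k$, we have $\|S_k\Psi_k(z_k)\|\le\Delta_k$.

*Proof.* The claim holds for $k=0$, since $\Psi_0(z_0)=0$. Assume it for $k$, and drop the index $k$ from $A,B,D,S,N,R,\Delta,t$ and $d_{k,i}$.

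We first bound the exact Newton step. Put

$$g=\Psi_{k+1}(z_k)=\Psi_k(z_k)-(b_{k+1}-b_k)-\frac{\sigma_{k+1}^2-\sigma_k^2}{\sigma_k}D^{1/2}\mathbf 1.$$

Here $\|b_{k+1}-b_k\|\le\Delta$, and the scalar fraction has absolute value at most $(2+\theta)\Delta$. Let $\bar d=-A^{-1}Sg$. Parts 2) and 3) of Lemma 2 and the bound $\|SD^{1/2}\mathbf 1\|\le n$ give

$$N(\bar d)\le6\Delta+\tfrac54(2+\theta)\Delta\le9\Delta,\qquad\|Sg\|\le5n\Delta.\tag{20}$$

Next, $R$ is almost affine on the whole space. With $c=c_k(d)$,

$$R(d)=g+E_k(d)+\operatorname{diag}\Big(\frac{\sigma_{k+1}^2}{\sigma_k^2}\cdot\frac{z_k}{z_k+d/c}\Big)Dd.$$

By (11) and (12), the entries of the first diagonal factor are within $13\theta$ of $1$. Hence $e(d):=SR(d)-Sg-Ad$ satisfies

$$\|e(d)\|\le11\delta\|d\|+13\theta\sqrt{n\kappa}\,N(d)\le24\delta N(d).\tag{21}$$

Let $G=(B^TB+tI)^{-1}B^T$. By Lemmas 1 and 4, $s_1(B)\ge0.3$ and $\|(A-B)d\|\le\|Bd\|/9$. Also $BG=I-t(BB^T+tI)^{-1}$, so $\|BG\|\le1$ and $\|I-BG\|\le1/27$. Thus

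$$\|I-AG\|\le\tfrac1{27}+\tfrac19<0.15.$$

Put $u_i=Sg+Ad_i=A(d_i-\bar d)$. By (20) and Lemma 2, $N(d_i)\le9\Delta+3\|u_i\|$. Equation (10) gives $u_{i+1}=(I-AG)u_i-AG\,e(d_i)$, and so

$$\|u_{i+1}\|\le0.15\|u_i\|+1.15\cdot24\delta\,(9\Delta+3\|u_i\|)\le\tfrac14\|u_i\|+250\delta\Delta.$$

Since $4^r\ge25n$, we get $\|u_r\|\le\Delta/5+334\delta\Delta\le\Delta/4$. Therefore $N(d_r)\le10\Delta$ and $c_k(d_r)=1$, so $R(d_r)=\Psi_{k+1}(z_{k+1})$. By (14) and (21),

$$\|S_{k+1}\Psi_{k+1}(z_{k+1})\|\le(1+12\theta)(\tfrac14+240\delta)\Delta\le\Delta/2.$$

By (11), $\Delta_{k+1}\ge(1-\theta)\Delta$, which completes the induction. ∎

*Theorem 1:* Let Assumption 1 hold. Then (1) has a unique solution $z^*$, and Algorithm GSLM has the following properties.

1) The iterates $z_k$ converge to $z^*$. The points $x_k=(z_k-F(z_k))/2$ satisfy

$$H(x_k)\to0,\qquad\max_{V\in\partial H(x_k)}\|V^TH(x_k)\|\to0.$$

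2) For every $\varepsilon\in(0,1]$, there is an index

$$K\le1+\frac2\delta\Big(4h+\sqrt n\,\kappa\ln\frac{160\sqrt n\,(1+\Lambda)}{\varepsilon}\Big)\tag{22}$$

such that $\|z_k-z^*\|\le\varepsilon\rho$ for all $k\ge K$.

3) No derivative is evaluated. For every $K$, the computation of $z_K$ uses at most

$$(r+m+2)K+4n+3+\log_2(1+\Lambda)$$

values of $F$. In particular, the accuracy in 2) is reached within the bound (4).

*Proof.* For $\sigma\le\rho/\sqrt n$ we have $\|H_\sigma(\hat x)-H(\hat x)\|\le(1+\Lambda)\sqrt n\,\sigma$. Hence

$$\sigma_0\ge\frac{\rho}{2\sqrt n\,(1+\Lambda)}.\tag{23}$$

So Step 1, including the evaluation of $H(\hat x)$, uses at most $3+\log_2(1+\Lambda)$ values.

Let $\varphi(\sigma)=L\sigma+\sqrt n\,\kappa\ln\sigma$. Then $\Delta_k=\delta/\varphi'(\sigma_k)$, and $\varphi'(\sigma)\ge\varphi'(\sigma_k)/2$ for $\sigma\le2\sigma_k$. Every iteration except possibly the last rising one therefore changes $\varphi(\sigma_k)$ by at least $\delta/2$. It follows that the rising phase is finite and that $\sigma_k\to0$.

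In the falling phase,

$$\sum_{j\ge k}\|z_{j+1}-z_j\|\le10\sum_{j\ge k}\Delta_j=10\sigma_k.$$

Thus $z_k$ converges to some $z^*\ge0$, and $\|z_k-z^*\|\le10\sigma_k$ in that phase.

Put $w_k=\sigma_k^2/z_k$. By Lemma 5 and (11), the $i$th component of $\Psi_k(z_k)$ has absolute value at most

$$(1+w_{k,i}/\sigma_k)\Delta_k\le\sigma_k+w_{k,i}.$$

In the falling phase $\|b_k\|\le\sigma_k$, so

$$-2\sigma_k\le F_i(z_k)\le2\sigma_k^2/z_{k,i}+2\sigma_k.$$

Letting $k\to\infty$ gives $F_i(z^*)\ge0$ and $z_i^*F_i(z^*)\le0$. Hence $z^*$ solves (1). For any two solutions, all the products in Definition 1 are nonpositive, so the solution is unique.

The points $x_k$ converge to $(z^*-F(z^*))/2$, which is a zero of $H$. This is true for the original $F$ as well as for the normalized one. Since $\partial H$ is locally bounded, 1) follows.

Let $K$ be the first index of the falling phase with $\sigma_K\le\varepsilon\rho/10$. Then $\sigma_K\ge\varepsilon\rho/20$, and

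$$(K-1)\,\delta/2\le2\varphi(2\rho)-\varphi(\sigma_0)-\varphi(\sigma_K).$$

With (23) and $L\rho=h$, this gives (22) and proves 2).

Outside Step 3, an iteration uses at most $r+1$ function values. Lemma 4 now gives the count in 3). Finally, Lemma 1 with $D=0$ shows that $n\le3\Lambda$. So the logarithm in (22) is $O(\log(2\Lambda/\varepsilon))$, and (4) follows. ∎

If the Jacobian is Lipschitz continuous, a classical chord iteration can finish the computation. The coefficient of $\log(1/\varepsilon)$ then becomes an absolute constant.

*Corollary 1:* Let Assumption 1 hold, and let $F'$ be $L$-Lipschitz on $\Omega$. For $\varepsilon\in(0,1]$, Algorithm GSLM followed by $O(1+\log(1/\varepsilon))$ exact LCP solves finds a point within $\varepsilon\rho$ of $z^*$ using

$$O\Big(\big(h+\sqrt n\,\kappa\log(2\Lambda+h)\big)\log^3(2n)+\log(1/\varepsilon)\Big)$$

values of $F$.

*Proof.* Put $a=\rho/(1+10h)$, so that $La\le1/10$. By Theorem 1, compute $y_0\ge0$ with $\|y_0-z^*\|\le a$. By Lemma 3, the nonnegative points within $2a$ of $z^*$ lie in $\Omega$.

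Let $M$ be the forward difference Jacobian at $y_0$ with increment $a/\sqrt n$. Then $\|M-F'(y_0)\|\le La/2$. Hence $\|M-F'(y)\|\le1/4$ for all $y\ge0$ within $a$ of $z^*$. In particular $\max_id_i(Md)_i\ge\frac34\|d\|^2$, so $M$ is a P-matrix.

Let $y_{j+1}$ be the unique solution [1] of the LCP with mapping $y\mapsto F(y_j)+M(y-y_j)$. Suppose that $\|y_j-z^*\|\le a$. Put $d=y_{j+1}-z^*$ and

$$f=F(y_j)-F(z^*)-M(y_j-z^*),\qquad\text{so that}\quad\|f\|\le\|y_j-z^*\|/4.$$

Complementarity at $y_{j+1}$ and at $z^*$ gives $d_i(Md+f)_i\le0$ for all $i$. Thus $\frac34\|d\|\le\|f\|$. Each step costs one function value and divides the error by at least three. ∎

*Remark 1:* The constants need not be known in advance. The algorithm is well defined for any input $(\alpha,\kappa,L)=(2^{-i},2^jn,2^l)$ with nonnegative integers $i,j,l$, and some such triple satisfies Assumption 1. Interleave all these runs, giving each a share of the function values proportional to $[(1+i)(1+j)(1+l)]^{-2}$. Any positive tolerance on $\|\min\{z,F(z)\}\|$ is then reached. A valid run is slowed only by the reciprocal of its share.

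## V. COMPARISON OF EVALUATION COUNTS

This section compares worst-case upper bounds; no numerical experiments are reported. Let $F'$ be $L$-Lipschitz on $\Omega$.

The Newton bound quoted in Section I arises as follows. By Definition 1, the $z$-part of the solution of $H(x)=\nu H(\hat x)$ is $\rho$-Lipschitz in $\nu$. Decrease $\nu$ from $1$ to $0$ in steps of at most $2/(3+30h)$. After each decrease, compute one difference Jacobian and solve one LCP. The argument of Corollary 1 keeps the error at most $a/3$. The total cost is $O(n(1+h))$ function values.

Put $\Lambda_0=\|F'(\hat z)\|/\alpha$. By Lemma 1, $\Lambda_0\ge n/3$, so $\kappa=3\Lambda_0+50h$ is always admissible. Table I follows from Corollary 1.

**TABLE I: Bounds on Function Values, Omitting Constants and Logarithms**

| Regime | Newton continuation | GSLM |
|---|---|---|
| General | $n(1+h)$ | $h+\sqrt n\,\kappa$ |
| $h\ge\Lambda_0$ | $nh$ | $\sqrt n\,h$ |
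| $h\ge\sqrt n\,\kappa$ | $nh$ | $h$ |

If $F'$ is bounded and $L$-Lipschitz on the whole orthant, with $L>0$, then $\kappa$ can be chosen independently of $\hat x$. The last row then applies to every starting point with a sufficiently large residual. When $1+h$ is below $\kappa/\sqrt n$, as for nearly affine problems, the Newton bound is the better one.

## VI. CONCLUSIONS

For continuously differentiable uniform P-mappings, a smoothed Shamanskii-like LM method converges globally to the solution with $O(\log n)$ amortized function values per iteration and no Jacobians. The linear growth of the singular values removes the factor $n$, up to logarithms, from the part of the cost caused by nonlinearity.

The saving concerns function evaluations only. Step 3 still requires about two singular value decompositions per iteration on average, and the numerical constants are conservative. We do not know whether the term $\sqrt n\,\kappa$ can be reduced, or whether the linear dependence on $h$ is optimal.
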